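# MEMORIZATION CAPACITY OF TRANSFORMERS WITHOUT TOKEN SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers can memorize the $nN$ class labels of $N$ sequences of length $n$ with about $\sqrt{nN}$ parameters, but the known constructions need distinct tokens to be well separated. We study the cost of dropping this assumption when the weights are real numbers of unrestricted precision. Let the token dimension $d$ and the number of classes $C$ be at most $nN$. We show that a permutation equivariant softmax Transformer with two attention layers and a deep feedforward part memorizes any consistently labeled dataset with $O(d+N+\sqrt{nN\log C})$ parameters. With hardmax attention and at most $A$ attention layers, the bound acquires one more term, $nN/A^2$. We prove that this inverse-square term is necessary in the worst case, whatever the width and feedforward depth, and that the whole hardmax bound is optimal up to a factor $O(\sqrt{\log(nN)})$. The lower bound uses an explicit dataset and counts the scales that a field of given transcendence degree can contain.

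## 1 INTRODUCTION

The memorization capacity of an architecture measures how large a model must be to fit arbitrary labels. For Transformers (Vaswani et al., 2017), its study began with Kim et al. (2023). They showed that $\tilde O(d+n+\sqrt{nN})$ parameters suffice to label every token of $N$ sequences of length $n$, using $n$ attention layers. Kajitsuka & Sato (2025) removed the additive $n$ and showed that a single averaging attention layer is enough.

Both results assume that tokens have norm at most $r$ and that distinct tokens are at least $\delta$ apart. Their bounds hide a factor that grows with $\log(r/\delta)$, so they give no uniform guarantee for real-valued tokens. For ReLU networks such a dependence is unavoidable: $M$ arbitrary points require $\Omega(M)$ parameters (Sontag, 1997). A permutation equivariant Transformer can tell the tokens of a sequence apart only by their values, so one might expect it to need $\Omega(nN)$ parameters. Is this so? If not, how much attention does it take to do better?

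We show that attention can replace separation. It lets every token compute its rank within its sequence, and ranks are well separated however the tokens are spaced. The cost of this step depends sharply on the kind of attention. Two softmax layers suffice. With $A$ hardmax layers, each parameter can resolve about $A^2$ tokens, and no more in the worst case.

Our contributions are the following. All of them allow weights of unrestricted precision and take $d,C\le nN$.

- We prove that permutation equivariant softmax Transformers with two attention layers memorize any consistently labeled dataset with $O(d+N+\sqrt{nN\log C})$ parameters. The bound is optimal when $n\log C\le N$. When $n\ge N$, it retains the square-root rate known for separated data.
- For permutation equivariant hardmax Transformers with $A$ attention layers, we prove upper and lower bounds that share the additional term $nN/A^2$. They differ only by a factor $\sqrt{\log(nN)}$ in the square-root term.
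- We show that separation of whole sequences, up to permutation, already gives $\tilde O(d+\sqrt{nN})$ parameters. We also exhibit a single sequence that takes $O(\log n)$ parameters with softmax and $\Theta(n^{1/3})$ with hardmax, in the absence of positional encodings.

### 1.1 Related works

**Memorization capacity.** Park et al. (2021) and Vardi et al. (2022) memorize separated points with a sublinear number of parameters, using the bit extraction technique of Bartlett et al. (1998). Siegel (2023) shows that Sontag's linear lower bound returns once the separation is exponentially small.

The closest works to ours are Kim et al. (2023) and Kajitsuka & Sato (2025). The latter also prove an $\Omega(\sqrt{nN/\log(nN)})$ lower bound for hardmax. To our knowledge, all earlier sequence-to-sequence bounds that are independent of the spacing are at least linear in the number of prescribed outputs. Kajitsuka & Sato (2024) use $O(dnN+d^2)$ parameters. Alcalde et al. (2026) use $O(d\sum_j m_j)$ parameters to produce output sets of sizes $m_j$, without prescribing which token yields which output.

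**Transformer expressivity.** Yang et al. (2026) bound the VC dimension of hard-attention Transformers, and Dooley et al. (2026) bound that of real-valued softmax Transformers. Such capacity bounds do not depend on the spacing of the inputs. They therefore cannot give our $nN/A^2$ term, which is absent for separated data.

Our lower bound instead combines two classical tools. One is the valuation inequality of Abhyankar (1956). The other is that the sign of a polynomial on a rapidly growing sequence is decided by its leading monomial, as used for example by Bukh & Matoušek (2014).

## 2 PRELIMINARIES

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbb I[\cdot]$ for the indicator of a condition. Logarithms are in base 2. The symbols $O,\Omega,\Theta$ hide absolute constants only, and $\tilde O$ also hides logarithmic factors. The ReLU is $\sigma_R$. The columnwise softmax is $\sigma_S$, and the columnwise hardmax $\sigma_H$ puts equal weight on all maximal entries of a column. Throughout,

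$$n\ge2,\qquad 2\le C\le nN,\qquad D:=\min\{d,nN\}.$$

### 2.2 Transformer architecture

We use the model of Kim et al. (2023). A Transformer is a map $\mathcal N=\mathcal E_{out}\circ\mathcal F_L\circ\cdots\circ\mathcal F_1\circ\mathcal E_{in}$ from $\mathbb R^{d\times n}$ to $\mathbb R^{1\times n}$. The two embeddings are tokenwise linear. Each block $\mathcal F_l$ acts on $\mathbb R^{m\times n}$ by a self-attention subblock followed by a feedforward subblock:

$$\boldsymbol H\mapsto \boldsymbol H+\sum_{j=1}^h \boldsymbol W_j^{(O)}\boldsymbol W_j^{(V)}\boldsymbol H\,\sigma\!\left[(\boldsymbol W_j^{(K)}\boldsymbol H)^T(\boldsymbol W_j^{(Q)}\boldsymbol H)\right],$$

$$\boldsymbol H\mapsto \boldsymbol H+\boldsymbol W^{(2)}\sigma_R(\boldsymbol W^{(1)}\boldsymbol H+\boldsymbol b^{(1)}\mathbf 1_n^T)+\boldsymbol b^{(2)}\mathbf 1_n^T .$$

A *softmax Transformer* has $\sigma=\sigma_S$ in every block, and a *hardmax Transformer* has $\sigma=\sigma_H$.

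The *parameters* are the nonzero weights and biases, which may be arbitrary real numbers. The *width* is the largest of $m$, the total head size and the feedforward dimension. An *attention layer* is a block whose self-attention subblock has a nonzero weight. Limiting the number of attention layers thus places no limit on the feedforward depth between them.

## 3 MEMORIZATION CAPACITY WITHOUT SEPARATION

### 3.1 Problem setting

A dataset consists of $N$ pairs $(\boldsymbol X^{(i)},\boldsymbol Y^{(i)})\in\mathbb R^{d\times n}\times[C]^{1\times n}$. The columns of $\boldsymbol X^{(i)}$ are its tokens. A Transformer *memorizes* the dataset if $\mathcal N(\boldsymbol X^{(i)})=\boldsymbol Y^{(i)}$ for all $i$. By equivariance it then satisfies $\mathcal N(\boldsymbol X^{(i)}\boldsymbol P)=\boldsymbol Y^{(i)}\boldsymbol P$ for every permutation matrix $\boldsymbol P$.

**Definition 3.1.** A dataset is *consistently labeled* if no input sequence is a permutation of another, and equal tokens within a sequence have equal labels.

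This condition only reflects equivariance. Every dataset that an equivariant map can fit satisfies it after repeated examples are removed. We assume nothing about norms or distances.

### 3.2 Main results

**Theorem 3.1.** *Let $W_0=D+N+\sqrt{nN\log C}$.*

1. *(With permutation equivariance, softmax) Every consistently labeled dataset is memorized by a softmax Transformer with at most two attention layers and $O(W_0)$ parameters.*
2. *(With permutation equivariance, hardmax) For every integer $A\ge1$, every consistently labeled dataset is memorized by a hardmax Transformer with at most $A$ attention layers and $O(W_0+nN/A^2)$ parameters.*
3. *(Without permutation equivariance) For every dataset with distinct input sequences, there are a positional encoding $\boldsymbol E\in\mathbb R^{d\times n}$ and a Transformer of either kind with $\mathcal N(\boldsymbol X^{(i)}+\boldsymbol E)=\boldsymbol Y^{(i)}$ for all $i$. It has at most one attention layer and $O(W_0)$ parameters, not counting $\boldsymbol E$.*

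*In each case the width is bounded by an absolute constant.*

For the lower bound, let $z_t=\Lambda^{\Lambda^t}$ with $\Lambda>1$. In the *tower dataset*, sequence $i$ consists of the tokens $z_t\boldsymbol e_1$ with $(i-1)n<t\le in$, where $\boldsymbol e_1$ is the first unit vector. Token $t$ has label $1+(t\bmod 2)$. A common rescaling of the tokens can be absorbed in $\mathcal E_{in}$, so the dataset may also be placed in the unit ball. We call an output *correct* if it differs from the label by less than $1/2$.

**Theorem 3.2.** *For all $n,N$ there is $\Lambda_0$ such that the following holds whenever $\Lambda\ge\Lambda_0$. Every hardmax Transformer without positional encoding that has $W$ parameters and $A\ge0$ attention layers is correct on at most*

$$\frac{nN}{2}+(3A+2)\bigl(N+(A+1)W\bigr)$$

*tokens of the tower dataset.*

The Transformer may depend on $\Lambda$, and its width, number of heads and total depth are arbitrary. For $1\le A=o(n)$ and $W=o(nN/A^2)$, its accuracy is at most $1/2+o(1)$.

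Let $W_S(A)$ be the least $W$ such that every consistently labeled dataset is memorized by some softmax Transformer with at most $W$ parameters and at most $A$ attention layers. Define $W_H(A)$ likewise for hardmax. Neither definition allows positional encodings.

**Theorem 3.3.** *For every $A\ge1$,*

$$W_S(A)=\Omega(D+N),\qquad W_H(A)=\Omega\!\left(D+N+\sqrt{\frac{nN\log C}{\log(nN)}}+\frac{nN}{A^2}\right).$$

The last term is the new one. The term $D$ is elementary, the term $N$ is essentially due to Sontag (1997), and the square-root term is essentially due to Kajitsuka & Sato (2025). We prove all four because our architecture may vary with the dataset.

**Remark 3.4. *Tightness.*** The two bounds on $W_H(A)$ are always within a factor $O(\sqrt{\log(nN)})$. They agree up to a constant if $A^4\log C\le nN$ or $n\log C\le N$. In the latter case we also have $W_S(A)=\Theta(D+N)$ for $A\ge2$. For example, if $d=1$, $C=2$ and $N=n$, then

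$$W_S(2)=\Theta(n),\qquad W_H(A)=\Theta(n+n^2/A^2).$$

**Remark 3.5. *Number of attention layers.*** Let $d=1$ and $C=2$. To reach $O(N+\sqrt{nN})$ parameters on all datasets, an equivariant hardmax Transformer needs $\Theta(\min\{n^{1/2},(nN)^{1/4}\})$ attention layers. With one layer it needs $\Omega(nN)$ parameters. Averaging is a special case of hardmax attention, so the sufficiency of one averaging layer in Kajitsuka & Sato (2025) depends on separation.

**Remark 3.6. *Bit complexity.*** Our weights depend on the gaps in the data, and we do not bound their bit complexity. For $N\ge2$, no bound in terms of $d,n,N,C$ alone is possible. Such a bound would leave finitely many networks, each continuous on constant sequences. None of them could give different labels to two sufficiently close constant sequences.

### 3.3 Proof sketch

The construction has four stages, detailed in Appendix A.

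- **Stage 1. Tokenwise Projection.** Each token receives a scalar id. Distinct ids may be arbitrarily close.
- **Stage 2. Sequence Identification.** One average tells every token the index of its sequence. This costs $O(N)$ parameters.
- **Stage 3. Ranking.** Each token computes an integer address within its sequence.
- **Stage 4. Bit Extraction.** The label is read from a table with $nN$ entries.

The novelty is in Stage 3. With softmax, the first attention layer computes exponentials of the ids. The second multiplies them inside its scores and exponentiates again, which produces a step function of the difference of two ids.

With hardmax, the starting point is the contextual mapping of Kim et al. (2023), which removes one extreme token per attention layer. One can cut each sequence into runs of length $A$ and peel all runs in parallel. Storing one endpoint per run then costs $nN/A$ parameters. We save another factor $A$ by storing $A$ endpoints in a single weight $p_1+\beta p_2+\beta^2p_3+\cdots$, with $\beta$ small. Although the $p_j$ are arbitrary real numbers, they occur in the input. Attention finds the id nearest to the weight and so recovers $p_1$ exactly. Subtracting it exposes $p_2$, and so on.

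The lower bound (Appendix B) shows that nothing better is possible. We move to an ordered field in which each token is infinitely larger than every power of the previous one. The hidden states are then affine in the token value on long intervals. A hardmax layer learns only the endpoints and the sum of each interval. Beyond the scales of these quantities, $W$ weights can generate at most $W$ further scales. Each attention layer therefore creates $O(W)$ new long intervals and trims $O(1)$ tokens from each existing one. After $A$ layers there are $O(NA+WA^2)$ intervals, whereas alternating labels require $nN/2$.

## 4 MEMORIZATION CAPACITY IN OTHER SETTINGS

The proofs for this section are in Appendix C. Neither result uses positional encodings.

### 4.1 Separated sequences

Kim et al. (2023, Remark 3.5) note that tokenwise separation is stronger than separation of whole inputs, and state that the difference affects only logarithmic factors. We prove this in the equivariant setting, where the tokens inside a sequence may be arbitrarily close.

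**Theorem 4.1.** *Let $r\ge1\ge\delta>0$. Suppose that a consistently labeled dataset has tokens of norm at most $r$, and that $\|\boldsymbol X^{(i)}-\boldsymbol X^{(j)}\boldsymbol P\|_F\ge\delta$ for all $i\ne j$ and all permutation matrices $\boldsymbol P$. Then it is memorized by a Transformer of either kind with $O(d+\sqrt{nN}\log(nNdr/\delta))$ parameters.*

### 4.2 A single sequence

When the labels need no table, only the cost of ranking remains. The two kinds of attention then differ exponentially, even with unlimited depth.

**Theorem 4.2.** *Consider one sequence of $n$ distinct real numbers whose labels alternate between 1 and 2 in increasing order of value. A softmax Transformer with two attention layers memorizes it with $O(\log n)$ parameters. For hardmax Transformers with any number of attention layers, the worst-case number of parameters is $\Theta(n^{1/3})$.*

## 5 CONCLUSIONS

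With real weights, Transformers do not need separated tokens to memorize class labels with far fewer parameters than labels. In the permutation equivariant setting, two softmax attention layers suffice, while $A$ hardmax layers incur a worst-case cost of order $nN/A^2$. Two questions about softmax are not settled here. We do not know whether one attention layer suffices in part 1 of Theorem 3.1. We also have no matching softmax lower bound when the square-root term dominates.

## REFERENCES

S. Abhyankar. On the valuations centered in a local domain. *American Journal of Mathematics*, 78, 1956.

A. Alcalde, G. Fantuzzi, and E. Zuazua. Exact sequence interpolation with transformers. *Math. Found. Mach. Learn.*, 2, 2026. arXiv:2502.02270.

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

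J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 12, 1972.

B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Mathematical Journal*, 163, 2014.

G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

T. Kajitsuka and I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? In *ICLR*, 2024.

T. Kajitsuka and I. Sato. On the optimal memorization capacity of Transformers. In *ICLR*, 2025.

J. Kim, M. Y. Kim, and B. Mozafari. Provable memorization capacity of Transformers. In *ICLR*, 2023.

S. Park, J. Lee, C. Yun, and J. Shin. Provable memorization via deep neural networks using sub-linear parameters. In *COLT*, 2021.

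J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.

E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 9, 1997.

G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. In *ICLR*, 2022.

A. Vaswani et al. Attention is all you need. In *NeurIPS*, 2017.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like Transformers. In *ICML*, 2021.

C. Yang, N. Srebro, and Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.

## A PROOF OF THEOREM 3.1

We describe the networks as programs. The embedding coordinates serve as *registers*. We use a bounded number of them, and one holds the constant 1. A *step* is a block with zero attention weights and $O(1)$ parameters. An attention head always writes to a register that has just been cleared.

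Since the dataset is finite, every register takes finitely many values. Lemma D.1 uses this to implement the tokenwise operations below exactly.

### A.1 Stage 1: Tokenwise projection

**Lemma A.1.** *With $O(D)$ parameters and no attention, every token can be given an id $x\in(0,1)$ so that two tokens have the same id exactly when they are equal.*

*Proof.* The $d$ coordinate functions distinguish the at most $nN$ distinct tokens. By Lemma D.2, there is a vector $\boldsymbol u$ with at most $D$ nonzero entries for which $\boldsymbol v\mapsto\boldsymbol u^T\boldsymbol v$ is injective on them. We may take $\boldsymbol u\neq\mathbf 0$ and scale it so that $|\boldsymbol u^T\boldsymbol v|<1/2$ for every token. Set $x=\boldsymbol u^T\boldsymbol v+1/2$. $\square$

Fix $\Delta\in(0,1)$ such that distinct ids differ by at least $\Delta$. No parameter count below depends on $\Delta$.

### A.2 Stage 2: Sequence identification

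Identifying a sequence by one average of a sparse tokenwise function is an idea of Kajitsuka & Sato (2025).

**Lemma A.2.** *Suppose that the $N$ sequences have distinct multisets of ids. One attention head of either kind and $O(N)$ parameters give every token the index $i$ of its sequence.*

*Proof.* A multiset $\{x_1,\dots,x_n\}$ is determined by the numbers $\frac1n\sum_b\mathbb I[x_b>t]$, $t\in\mathbb R$. Lemma D.2 therefore gives a function $\phi(x)=\sum_{j=1}^{N-1}c_j\mathbb I[x>t_j]$ whose averages over the $N$ sequences are distinct. Compute $\phi$ in $O(N)$ steps. A head with zero scores returns its average under both softmax and hardmax. A case distinction with $N$ cases converts the average to $i$. $\square$

Because $x\in(0,1)$, the number $i+x$ determines both the sequence and the token. We use it for later case distinctions.

### A.3 Stage 3: Ranking

An assignment of *addresses* gives each token an integer in $\{0,\dots,n-1\}$, so that two tokens of the same sequence share an address exactly when they are equal.

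**Lemma A.3 (Softmax).** *Adding two heads to the attention layer of Stage 2, and then one more attention layer, a softmax Transformer computes addresses with $O(N+\log n)$ further parameters. The address of token $a$ is $\rho_a-1$, where $\rho_a=|\{b:x_b\le x_a\}|$ is counted within its sequence.*

*Proof.* For sequence $i$, define

$$\mu_i(t)=\frac{\sum_b x_be^{-tx_b}}{\sum_b e^{-tx_b}}\in(0,1).$$

Let $\lambda>0$. The two new heads have key $x_b$, value $x_b$, and queries $-\lambda x_a$ and $-\lambda(1-x_a)$. They return $\mu_i(\lambda x_a)$ and $\mu_i(\lambda(1-x_a))$ to token $a$.

Let $v_i$ be the smallest id in sequence $i$, and let $m_i$ be its multiplicity. If the sequence is not constant, let $v_i+g_i$ be the second smallest distinct id, with multiplicity $m_i'$. Dividing the numerator and denominator by $e^{-tv_i}$ gives

$$\mu_i(t)-v_i=c_ie^{-g_it}(1+o(1))\quad\text{as }t\to\infty,\qquad c_i=g_im_i'/m_i>0.$$

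For a constant sequence, set $g_i=0$.

**Construction of the second layer.** Once $i$ is known, each token computes

$$q_a=\mu_i(\lambda x_a)-v_i,\qquad k_a=e^{\lambda g_i(1-\Delta/2)}\bigl(\mu_i(\lambda(1-x_a))-v_i\bigr),\qquad \kappa_a=\frac{\mathbb I[x_a=v_i]}{m_i}.$$

Each of these is a case distinction with $N$ cases, applied to $i+\mu_i(\cdot)$ or to $i+x_a$. In a nonconstant sequence, as $\lambda\to\infty$,

$$q_ak_b=c_i^2\,e^{\lambda g_i(x_b-x_a-\Delta/2)}(1+o(1)).$$

This tends to 0 if $x_b\le x_a$. Otherwise $x_b-x_a\ge\Delta$, and it tends to $\infty$. In a constant sequence $q_ak_b=0$. In all cases,

$$e^{-q_ak_b}\to\mathbb I[x_b\le x_a].$$

The second attention layer has scores $-q_ak_b$ and values $\kappa_b$. The values sum to 1 and are supported on the smallest id, so the output $\zeta_a$ tends to $1/\rho_a$. Reading a count as a reciprocal in this way follows Weiss et al. (2021). Fix $\lambda$ so large that $|\rho_a\zeta_a-1|<1/(4n)$ for every token in the dataset. Lemma D.1(d) then recovers $\rho_a$ exactly in $O(\log n)$ steps. $\square$

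**Lemma A.4 (Hardmax).** *For every integer $s\ge1$, a hardmax Transformer computes addresses with $2s$ further attention layers and $O(N+nN/s^2+s+\log n)$ further parameters. The address of a token is the number of distinct smaller ids in its sequence.*

*Proof.* **Selection.** Suppose that every token holds an integer *group number* $g\in\{0,\dots,n-1\}$, its square, and a real *priority* $\pi$. Choose $\epsilon>0$ with $\epsilon|\pi|<1/2$ throughout the dataset. A head with query $(2g_a,1)$ and key $(g_b,\epsilon\pi_b-g_b^2)$ has the scores

$$g_a^2-(g_a-g_b)^2+\epsilon\pi_b .$$

Quadratic scores of this kind are a standard lookup device. For token $a$, the maximizers are the tokens of highest priority in its own group. If they share one id, the head with value $x_b$ returns that id exactly. We call this a *selection*. Squaring the group numbers takes $O(\log n)$ steps, and we do it only twice.

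**Stored weights.** List the distinct ids of each sequence in increasing order. Cut the list into *segments* of $s^2$ ids, and cut each segment into *runs* of $s$ ids. The last segment and the last run may be shorter. There are at most $N\lceil n/s^2\rceil$ segments.

Fix a segment. For $j\in[s]$, let $p_j$ be the largest id of its $j$-th run. If there is no $j$-th run, let $p_j$ be the largest id of the segment. Put $\beta=\Delta/4$ and

$$w_j=\sum_{l=j}^s\beta^{\,l-j}p_l .$$

Then $0\le w_j-p_j\le\beta/(1-\beta)<\Delta/2$, so $p_j$ is the unique id nearest to $w_j$. Also $w_{j+1}=(w_j-p_j)/\beta$.

Two case distinctions on $i+x$ give each token the number $w=w_1$ of its segment, and the number $g$ of distinct ids that precede its segment. This takes $O(N+nN/s^2)$ steps.

**Finding the run.** Use $g$ as the group number, so that the groups are the segments. Set $c=0$ and repeat the following $s$ times:

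1. Select an id $p$ with priority $-|x-w|$.
2. Set $c\leftarrow c+\mathbb I[x>p]$ and $w\leftarrow(w-p)/\beta$.

By induction, round $j$ starts with $w=w_j$ and selects $p_j$. At the end, $c$ is the number of runs in the segment that precede the token's own run. Set $g\leftarrow g+sc$, the number of distinct ids that precede this run. The groups are now the runs.

**Finding the position in the run.** This part adapts the peeling procedure of Kim et al. (2023, Lemma A.2). Set a flag $f=1$ and a counter $c'=0$, and repeat the following $s$ times:

1. Select an id $p$ with priority $2f-x$.
2. Set $f\leftarrow f\cdot\mathbb I[x>p]$, and then $c'\leftarrow c'+f$.

Flagged tokens have higher priority than unflagged ones. As long as a run has a flagged token, round $j$ therefore selects its $j$-th smallest id and clears the flag of exactly the tokens with that id. Once all flags are cleared, nothing changes. A token with the $j$-th smallest id thus ends with $c'=j-1$, and $g+c'$ is the required address.

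Each of the $2s$ rounds uses one attention layer and $O(1)$ parameters. $\square$

### A.4 Stage 4: Bit extraction

The following is the usual bit extraction (Bartlett et al., 1998; Vardi et al., 2022), specialized to consecutive integers.

**Lemma A.5.** *Let $2\le C\le T$. Any function $y:\{0,\dots,T-1\}\to[C]$ can be computed in $O(\sqrt{T\log C})$ steps.*

*Proof.* Let $\gamma=\lceil\log C\rceil$ and $B=\lceil\sqrt{T/\gamma}\rceil$. Extend $y$ by the value 1. Write the input as $Bq+j$ with $0\le j<B$. Case distinctions with $\lceil T/B\rceil$ cases give $j$ and the integer

$$w=\sum_{l=0}^{B-1}\bigl(y(Bq+l)-1\bigr)2^{\gamma l}.$$

Initialize the output to 1. For $p=\gamma B-1,\dots,0$, compute $b=\mathbb I[w\ge2^p]$, subtract $2^pb$ from $w$, and add $2^{p\bmod\gamma}\,b\,\mathbb I[j=\lfloor p/\gamma\rfloor]$ to the output. The result is $y(Bq+j)$. The number of steps is $O(T/B+\gamma B)=O(\sqrt{T\gamma})$. $\square$

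### A.5 Positional encoding

Take $\boldsymbol u$ from Lemma A.1, and let the $k$-th column of $\boldsymbol E$ be $(k-1)\boldsymbol u/\|\boldsymbol u\|^2$. The id computed at position $k$ now lies in $(k-1,k)$, and it determines both the position and the original token. Distinct input sequences therefore have distinct multisets of ids, so Lemma A.2 applies. The integer part of the id serves as the address, and it takes $O(\log n)$ steps to compute.

### A.6 Proof of Theorem 3.1

In each case, the label of a token with address $\alpha$ in sequence $i$ is a function of $(i-1)n+\alpha$. Lemma A.5 with $T=nN$ computes it, and $\mathcal E_{out}$ reads the result. Since $\log n=O(W_0)$, part 1 follows from Lemmas A.1–A.3, and part 3 follows from Section A.5.

For part 2 with $A\le2$, apply Stages 1 and 2 and obtain the label by a case distinction on $i+x$. This costs $O(nN)=O(nN/A^2)$ parameters.

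For $A\ge3$, apply Lemma A.4 with $s=\min\{\lfloor(A-1)/2\rfloor,\lceil\sqrt n\rceil\}$. There are $1+2s\le A$ attention layers. Since $\lfloor(A-1)/2\rfloor\ge A/4$, we have $nN/s^2\le\max\{16nN/A^2,N\}$. Finally, $s=O(\sqrt n)=O(W_0)$. $\square$

## B PROOFS OF THE LOWER BOUNDS

When all tokens are multiples of $\boldsymbol e_1$, we may assume $d=1$. In a Transformer with $W\ge1$ parameters, delete every block, head, hidden unit and coordinate that no parameter touches. The function is unchanged, and the depth and all dimensions are now at most $2W$.

A *pattern* records these dimensions and the positions of the $W$ parameters. There are $(2W)^{O(W)}$ patterns. For a fixed pattern, we write $\theta$ for the vector of values in these positions.

### B.1 Passing to infinite tokens

Let $T\ge1$ and let $Z_1,\dots,Z_T$ be indeterminates. Order their monomials lexicographically, comparing the exponent of $Z_T$ first. Call a rational polynomial positive if its leading coefficient is positive. This makes $\mathbb Q(Z_1,\dots,Z_T)$ an ordered field. Let $\mathcal R$ be its real closure. In $\mathcal R$, the element $Z_1$ exceeds every integer, and $Z_{t+1}$ exceeds every power of $Z_t$.

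We use Tarski's quantifier elimination theorem (see Bochnak et al., 1998). It states that every first-order formula in the language of ordered fields is equivalent, in all real closed fields simultaneously, to a Boolean combination of sign conditions on finitely many integer polynomials.

**Lemma B.1.** *Let $\Phi$ be such a formula with $T$ free variables. For all sufficiently large $\Lambda$, the statement $\Phi(z_1,\dots,z_T)$ holds in $\mathbb R$ if and only if $\Phi(Z_1,\dots,Z_T)$ holds in $\mathcal R$.*

*Proof.* It suffices to compare the two signs of one nonzero integer polynomial. The monomial $z^\alpha$ equals $\Lambda^{\sum_t\alpha_t\Lambda^t}$. As $\Lambda\to\infty$, the ratio of the leading monomial to any other tends to infinity. The real sign is thus eventually that of the leading coefficient. $\square$

A hardmax Transformer uses only field operations and comparisons. It can therefore be evaluated over $\mathcal R$, and for a fixed pattern its input-output relation is first-order definable.

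### B.2 Counting scales

An element of $\mathcal R$ is *infinite* if it exceeds every integer. Two infinite elements $u,v$ have the same *scale* if $u\le v^k$ and $v\le u^k$ for some positive integer $k$. This is an equivalence relation, and its classes, the scales, are convex. The $Z_t$ have distinct scales. The scales *of a subfield* are those that contain one of its elements.

The next lemma is a special case of Abhyankar's inequality. We include its short proof.

**Lemma B.2.** *Let $F$ be a subfield of $\mathcal R$, and let $\theta_1,\dots,\theta_W\in\mathcal R$. At most $W$ scales of $F(\theta_1,\dots,\theta_W)$ are not scales of $F$.*

*Proof.* Let $u_1<\dots<u_r$ be elements of the larger field that represent distinct new scales. We show that they are algebraically independent over $F$. This gives $r\le W$, since the extension has transcendence degree at most $W$.

Suppose that $\sum_\alpha c_\alpha u^\alpha=0$, with $J$ terms and nonzero coefficients $c_\alpha\in F$. Then $J\ge2$, and the two terms of largest absolute value are within a factor $J$ of each other. Call their exponent vectors $\alpha$ and $\alpha'$, named so that the last nonzero entry of $\alpha-\alpha'$ is positive. Say this entry has index $j$.

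Every power of $u_l$ with $l<j$ is less than $u_j$. The factors of $u^{\alpha-\alpha'}$ with $l<j$ therefore have a product between $u_j^{-1/2}$ and $u_j^{1/2}$, so $u^{\alpha-\alpha'}$ has the scale of $u_j$. The element $|c_{\alpha'}/c_\alpha|\in F$ is within a factor $J$ of $u^{\alpha-\alpha'}$, so it has that scale too. This contradicts the choice of $u_j$. $\square$

We say that a subfield $F$ *cuts at* $t\in[T-1]$ if it meets $[Z_t,Z_{t+1}]$. We need two facts about cuts.

**(F1)** A scale meets at most two of the intervals $[Z_t,Z_{t+1}]$. The scale of $Z_t$ meets only those with index $t-1$ or $t$. Both claims hold because a scale is convex and contains at most one of the $Z_t$.

**(F2)** Let $G\subseteq[T]$ be an interval of integers, and suppose that $F$ cuts at no $t$ with $t,t+1\in G$. Then every affine function with coefficients in $F$ has the same sign, in $\{-,0,+\}$, at all $Z_t$ with $t\in G$. This is trivial if $|G|=1$ or the function is constant. Otherwise its root lies in $F$, and hence outside $[Z_{\min G},Z_{\max G}]$.

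### B.3 The effect of one layer

Let $T=nN$. Fix a hardmax Transformer with parameters $\theta\in\mathcal R^W$, and run it on the tower dataset with $Z_t$ in place of $z_t$. Let $\mathcal P_0$ be the partition of $[nN]$ into the $N$ sequences. All partitions below refine $\mathcal P_0$ and have intervals as parts.

For such a partition $\mathcal P$, define

$$\Sigma_G=\sum_{t\in G}Z_t,\qquad F(\mathcal P)=\mathbb Q\bigl(\theta,\ (\Sigma_G)_{G\in\mathcal P}\bigr).$$

Refining $\mathcal P$ can only enlarge $F(\mathcal P)$. We use two refinements:

- $\mathcal P^\circ$ arises from $\mathcal P$ by separating $t$ from $t+1$ whenever $F(\mathcal P)$ cuts at $t$.
- $\mathcal P^+$ arises from $\mathcal P^\circ$ by making the first and last element of every part into singletons.

The hidden states $(\boldsymbol h_t)_{t\in[nN]}$ are *$\mathcal P$-affine* if, on every $G\in\mathcal P^\circ$,

$$\boldsymbol h_t=\boldsymbol a_G+\boldsymbol b_GZ_t\qquad\text{with }\boldsymbol a_G,\boldsymbol b_G\in F(\mathcal P)^m .$$

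The output of $\mathcal E_{in}$ is $\mathcal P_0$-affine.

**Lemma B.3.** *A feedforward subblock maps $\mathcal P$-affine states to $\mathcal P$-affine states. A hardmax self-attention subblock maps them to $\mathcal P^+$-affine states.*

*Proof.* On a part of $\mathcal P^\circ$, each preactivation is an affine function of $Z_t$ with coefficients in $F(\mathcal P)$. By (F2), its ReLU is either the same function or zero throughout the part. This proves the first claim.

For the second claim, put $F^+=F(\mathcal P^+)$. This field contains $F(\mathcal P)$. It also contains $Z_{\min G}$, $Z_{\max G}$ and $\Sigma_G$ for every $G\in\mathcal P^\circ$.

Fix a head and a part $G'\in(\mathcal P^+)^\circ$. Then $G'$ lies within one part of $\mathcal P^\circ$, and (F2) applies to $G'$ and $F^+$. Let $G\in\mathcal P^\circ$ belong to the same sequence as $G'$. For a query $a\in G'$ and a key $b\in G$, the score has the form

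$$\ell_G(Z_a)+\ell'_G(Z_a)\,Z_b,$$

where $\ell_G$ and $\ell_G'$ are affine with coefficients in $F(\mathcal P)$.

The sign of $\ell'_G(Z_a)$ is the same for all $a\in G'$. The best keys within $G$ therefore form a set $G^*$ that does not depend on $a$, and $G^*$ is one of $\{\min G\}$, $\{\max G\}$ and $G$. Their score is attained at a fixed endpoint of $G$, so it is an affine function of $Z_a$ with coefficients in $F^+$.

Apply (F2) to the differences of these functions over all pairs of parts $G$. It follows that all queries in $G'$ have the same set of maximizers, which is a union of sets $G^*$. Moreover,

$$\sum_{b\in G^*}\boldsymbol h_b=|G^*|\,\boldsymbol a_G+\boldsymbol b_G\Sigma_{G^*}\in(F^+)^m .$$

The head thus adds one and the same vector of $(F^+)^m$ to every token of $G'$. Summing over the heads proves the claim. $\square$

**Lemma B.4.** *Define $\mathcal P_{j+1}=\mathcal P_j^+$. Then $|\mathcal P_A^\circ|\le(3A+2)(N+(A+1)W)$ for all $A\ge0$.*

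*Proof.* Consider any partition $\mathcal P$. The field $\mathbb Q$ has no scales, so by Lemma B.2 the field generated by the sums $\Sigma_G$ has at most $|\mathcal P|$ scales. The sum $\Sigma_G$ has the scale of $Z_{\max G}$, which already accounts for $|\mathcal P|$ of them. Applying Lemma B.2 again, the scales of $F(\mathcal P)$ are those of the elements $Z_{\max G}$ and at most $W$ others.

By (F1), a scale of the first kind can only split off the last element of its part $G$. The other scales make at most $2W$ cuts in total.

Let $\nu(\mathcal P)$ be the number of parts that are not singletons. Splitting off an endpoint does not increase $\nu$, and any other cut increases it by at most one. Hence

$$|\mathcal P^\circ|\le|\mathcal P|+\nu(\mathcal P)+2W,\qquad \nu(\mathcal P^+)\le\nu(\mathcal P^\circ)\le\nu(\mathcal P)+2W,$$

$$|\mathcal P^+|\le|\mathcal P^\circ|+2\nu(\mathcal P^\circ)\le|\mathcal P|+3\nu(\mathcal P)+6W .$$

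Starting from $|\mathcal P_0|=\nu(\mathcal P_0)=N$, induction gives

$$\nu(\mathcal P_j)\le N+2Wj,\qquad|\mathcal P_j|\le N+3Nj+3Wj(j+1).$$

Therefore $|\mathcal P_A^\circ|\le(3A+2)N+3WA(A+1)+2W(A+1)$, which is the stated bound. $\square$

### B.4 Proof of Theorem 3.2

First work over $\mathcal R$. Blocks with zero attention weights apply only their feedforward subblock. By Lemma B.3, the output of a Transformer with $A$ attention layers is therefore affine, and hence monotone, on each $G\in\mathcal P_A^\circ$.

Comparing the output with $3/2$ splits $G$ into at most two intervals. On each of them only one of the two labels can be correct. The labels alternate, so at most $|G|/2+1$ tokens of $G$ are correct. Summing over $G$ and applying Lemma B.4 gives the claimed bound for every $\theta\in\mathcal R^W$.

For a fixed pattern, the statement that the bound holds for all $\theta$ is a first-order formula in the tokens. By Lemma B.1, it holds for the real tower dataset once $\Lambda$ is large enough. The bound is trivial for $W=0$ and for $W\ge nN$. Only finitely many patterns remain, so one threshold $\Lambda_0$ works for all of them. $\square$

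### B.5 Proof of Theorem 3.3

It suffices to prove each term separately. Every memorizing Transformer has $W\ge1$.

**The term $D$.** Let $D'=\min\{d,(n-1)N\}\ge D/2$. Sequence $i$ contains the token $2i\mathbf 1_d$ with label 1, and $n-1$ tokens of the form $2i\mathbf 1_d+\boldsymbol e_j$ with label 2. Choose the indices $j$ so that together they cover $[D']$. If column $j\le D'$ of $\mathcal E_{in}$ is zero, then two tokens of one sequence have the same embedding and different labels. Their outputs are equal, which is a contradiction. Hence $W\ge D'$ for both kinds of attention.

**The term $N$.** Let sequence $i$ consist of $n$ copies of $z_i\boldsymbol e_1$, with label $1+(i\bmod2)$. On constant sequences, either kind of attention acts as the linear map $\boldsymbol h\mapsto\boldsymbol h+\sum_j\boldsymbol W_j^{(O)}\boldsymbol W_j^{(V)}\boldsymbol h$. The Transformer reduces to a ReLU network, which we evaluate over $\mathcal R$ with $T=N$.

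By Lemma B.2 and (F1), the field $\mathbb Q(\theta)$ cuts $[N]$ into at most $2W+1$ intervals. By (F2) and induction on the layers, the output is affine on each interval. Memorization then forces each interval to have at most two elements, so $N\le4W+2\le6W$. Lemma B.1 transfers this conclusion to large real $\Lambda$, as in Section B.4.

**The term $nN/A^2$.** Suppose that a hardmax Transformer memorizes the tower dataset. Theorem 3.2 gives

$$nN\le2(3A+2)\bigl(N+(A+1)W\bigr)\le10AN+20A^2W .$$

If $A\le n/20$, then $W\ge nN/(40A^2)$. Otherwise $nN/A^2=O(N)$, and the previous term applies.

**The square-root term.** We follow the layerwise counting of Bartlett et al. (1998) and Kajitsuka & Sato (2025). We use Warren's (1968) bound in the form of Goldberg & Jerrum (1995): $M\ge W$ polynomials of degree at most $k$ in $W$ variables take at most $(8ekM/W)^W$ sign vectors in $\{-,0,+\}^M$.

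Fix $N$ sequences made of the scalar tokens $1,\dots,nN$. If $W_H(A)>nN$, there is nothing to prove. Otherwise fix a pattern with $W\le W_H(A)\le nN$ parameters. It has at most $W$ subblocks that contain a parameter.

Suppose that after $l$ such subblocks, $\mathbb R^W$ is partitioned into cells on which all hidden states are polynomials in $\theta$ of degree at most $2l+1$. On each cell, the next subblock is governed by the signs of $O(Wn^3N)$ polynomials of degree at most $4l+4$. These are its preactivations or its score differences. Fixing the signs splits the cell into $(nN)^{O(W)}$ cells, on which the new states have degree at most $2l+3$.

Comparing the final outputs with the $C\le nN$ labels costs one more factor $(nN)^{O(W)}$. Each pattern thus realizes $(nN)^{O(W^2)}$ labelings. Summing over the patterns gives $C^{nN}\le(nN)^{O(W_H(A)^2)}$, as required. $\square$

## C OTHER SETTINGS

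### C.1 Proof of Theorem 4.1

If $n\ge N$, then $N\le\sqrt{nN}$, and the claim follows from Theorem 3.1, with $A=n$ in the hardmax case. Assume now that $n<N$. We use two published results.

- For any $M$ points in $\mathbb R^d$, some unit vector $\boldsymbol u$ satisfies $|\boldsymbol u^T(\boldsymbol v-\boldsymbol v')|\ge M^{-2}\sqrt{8/(\pi d)}\,\|\boldsymbol v-\boldsymbol v'\|$ for all pairs of them (Park et al., 2021, Lemma 13).
- For $R\ge2$, any function from $M$ integers in $[0,R]$ to $[R]$ is computed by a ReLU network of constant width and depth $O(\sqrt M\log(MR))$. This is a special case of Vardi et al. (2022, Theorem 3.1).

**Sequence identification.** Apply the first result to the tokens, and put $S=(nN)^2\sqrt{\pi dn/8}/\delta$. Each token computes the integer $\lfloor S(\boldsymbol u^T\boldsymbol v+r)\rfloor$ in $O(\log(Sr))$ steps. Any matching between two different sequences pairs two tokens at distance at least $\delta/\sqrt n$, and these two tokens receive different integers. The $N$ multisets of integers are therefore distinct.

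Let $\psi$ be a uniformly random function from the integers that occur to $[N^2]$. The sums of $\psi$ over two distinct multisets agree with probability at most $N^{-2}$. Some choice of $\psi$ thus makes all $N$ sums distinct. Compute $\psi$ by the second result, obtain its sum from one head with zero scores, and use the second result again to map the sum to $i$. This costs $O(d+\sqrt{nN}\log(nNdr/\delta))$ parameters.

**Ranking.** The projection by $\boldsymbol u$ is injective on the tokens, so rescaling it gives ids in $(0,1)$ with some gap $\Delta$. Run the last part of Lemma A.4 for $n$ rounds, treating the whole sequence as one run. This costs $O(n)=O(\sqrt{nN})$ parameters.

For softmax, multiply the scores of each round by a constant so large that the returned value $\hat p$ is within $\Delta/4$ of $p$. Then $\mathbb I[x>p]=\mathbb I[x>\hat p+\Delta/2]$, so the flags and counters remain exact. Stage 4 completes the construction. $\square$

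### C.2 Proof of Theorem 4.2

For distinct tokens, the addresses of Lemmas A.3 and A.4 both equal the rank minus one. The label depends only on the parity of the address, which Lemma D.1(c) provides in $O(\log n)$ steps. With $N=d=1$, this gives $O(\log n)$ parameters for softmax. For hardmax it gives $O(n/s^2+s+\log n)$, which is $O(n^{1/3})$ at $s=\lceil n^{1/3}\rceil$.

For the lower bound, apply Theorem 3.2 with $N=1$. Every attention layer contains a parameter, so $A\le W$. Memorization then requires $n\le2(3W+2)(1+(W+1)W)$, and hence $W=\Omega(n^{1/3})$. $\square$

## D TECHNICAL LEMMAS

**Lemma D.1.** *Suppose that the registers take finitely many values. The following can be computed exactly with a bounded number of auxiliary registers.*

*(a) In $O(1)$ steps: an affine function $\ell$ of the registers, $\sigma_R(\ell)$, $|\ell|$, the indicator of $\ell>0$, $\ell\ge0$ or $\ell=0$, and the product $b\ell$ for a register $b\in\{0,1\}$.*

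*(b) (Case distinction) In $O(J)$ steps: a function of one register that is affine on each of $J$ disjoint intervals and zero elsewhere.*

*(c) In $O(\log R)$ steps, for $R\ge2$: $\lfloor z\rfloor$ for $z\in[0,R]$, and $g^2$ for an integer $g\in[0,R]$.*

*(d) In $O(\log n)$ steps: an integer $\rho\in[n]$ from a number $\zeta$ with $|\rho\zeta-1|<1/(4n)$.*

*Proof.* (a) The identity $z=\sigma_R(z)-\sigma_R(-z)$ implements affine functions. It also cancels the skip connection when a register is overwritten. For $\eta>0$ below every positive value of $\ell$, and for $M\ge\max|\ell|$,

$$\mathbb I[\ell>0]=\sigma_R(\ell/\eta)-\sigma_R(\ell/\eta-1),$$

$$b\ell=\sigma_R(\ell-M(1-b))-\sigma_R(-\ell-M(1-b)).$$

The remaining operations are affine combinations of these.

(b) For each interval, compute its indicator, multiply by the corresponding affine function, and add the result to an accumulator.

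(c) For $p=\lfloor\log R\rfloor,\dots,0$, compute $b=\mathbb I[z\ge2^p]$ and subtract $2^pb$ from $z$. Accumulating $2^pb$ gives the integer part. Running the loop on a copy of $g$ and accumulating $2^pbg$ gives $g^2$.

(d) We have $\zeta>0$, $\rho\zeta<1+\frac1{2n}$, and

$$(\rho+1)\zeta>\Bigl(1+\frac1n\Bigr)\Bigl(1-\frac1{4n}\Bigr)\ge1+\frac1{2n}.$$

So $\rho$ is the largest integer $k$ with $k\zeta\le1+\frac1{2n}$. Keep $k$ and $k\zeta$ in two registers, both initially zero. For $p=\lfloor\log n\rfloor,\dots,0$, add $2^p$ and $2^p\zeta$ to them if $k\zeta+2^p\zeta\le1+\frac1{2n}$. The final value of $k$ is $\rho$. $\square$

The last lemma is a standard variant of the theorem of Bondy (1972).

**Lemma D.2.** *Suppose that a family of real functions distinguishes every pair among $M$ objects. Then some linear combination of at most $M-1$ of the functions is injective on the objects.*

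*Proof.* While two objects agree on all chosen functions, choose a function that distinguishes them. Each choice increases the number of agreement classes, so at most $M-1$ functions are chosen. The coefficient vectors whose combination fails to distinguish a given pair form a proper subspace. Choose a vector outside these finitely many subspaces. $\square$
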